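\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\prox}{prox}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Necessary and Sufficient Weight Conditions for Trilevel and Multilevel Optimization under Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-loop averaging methods for convex hierarchies with any number of levels and a strongly convex top level. For hierarchies that satisfy local error bounds with prescribed moduli, quadratic or weaker, we determine exactly which weights make the method converge on every instance. The weights may oscillate or vanish, and their ratios need not have limits. The top weights must have infinite sum, and an explicit sum of squares, the \emph{load}, must tend to zero. Discounted loads bound the squared error from above in Hilbert space, and the load bounds the worst-case squared error from below already in the plane. The criterion applies to nested variational inequalities for non-expansive maps with an averaged innermost map. It also applies to composite objectives whose non-smooth terms above the innermost level are finite-valued. We derive exact conditions for trilevel problems, power-law weights, semialgebraic data and noisy evaluations.
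\end{abstract}

\section{Introduction}

In a multilevel problem of lexicographic type, each objective is minimized over the solution set of the preceding one. These sets are rarely available. The usual remedy is a single-loop method, which combines one move for each level in every step and gives less weight to the higher levels. Its success depends on the weights. A higher level needs enough weight to act, but it also pushes the iterate off the lower solution sets. With three or more levels, the lower levels' response to this push can overwhelm the top level.

Shafiei, Kungurtsev and Mare\v{c}ek \cite{SKM} analyzed such a method for three and more levels, and drew attention to weights whose ratios have no limit. This raises the question of exactly which weights work. We answer it at every depth, for each class of problems defined by error bounds that are quadratic or weaker.

The rest of this section describes the problem and earlier work. Section~2 defines the load and proves convergence. Section~3 proves the lower bounds and the main result. Section~4 evaluates the criterion in several cases and extends it to noisy evaluations.

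\subsection{The Problem}

Let $\HH$ be a real Hilbert space and $N\ge1$. We consider
\begin{equation}\label{prob:opt}
\min_{x\in X_N}\omega(x),\qquad X_0=\HH,\qquad X_i=\argmin_{x\in X_{i-1}}\,[\phi_i(x):=f_i(x)+g_i(x)]\quad(1\le i\le N),
\end{equation}
where all functions are convex, the $f_i$ are smooth, and $\omega$ is smooth and strongly convex. The trilevel case is $N=2$. We also consider the operator form
\begin{equation}\label{prob:vi}
X_0=\HH,\qquad X_i=\VI(T_i,X_{i-1})\quad(1\le i\le N+1),
\end{equation}
where $\VI(T,X)=\{x\in X:\langle x-Tx,y-x\rangle\ge0\ \forall y\in X\}$. Here $T_1$ is averaged, $T_2,\dots,T_N$ are non-expansive, and $T_{N+1}=S$ is a contraction.

At step $k\ge0$, level $i$ receives a weight $w_{i,k}\ge0$. We require only that $\sum_{i=1}^{N+1}w_{i,k}\le1$, and we write
\[
\alpha_k=w_{N+1,k},\qquad u_{i,k}=\sum_{j>i}w_{j,k}.
\]

The result is easiest to state when each level grows quadratically, near the solution, on the solution set of the preceding level. Cut time into \emph{windows}, in each of which the top level collects unit weight. For each $i\le N$, cut a window into \emph{blocks}, in each of which level $i$ collects unit weight. The load of the $n$-th window is
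\[
\Lambda_n=\sum_{i=1}^N\ \sum_{\text{blocks $J$ of level $i$}}\Big(\sum_{k\in J}u_{i,k}\Big)^2 .
\]
The method converges on every such problem if and only if
\[
\sum_k\alpha_k=\infty\qquad\text{and}\qquad\Lambda_n\to0 .
\]
For weaker error bounds, only the rule for closing a block changes. Moreover, $N$ explicit smooth problems in $\RR^2$ decide convergence for the whole class. The precise statement is Theorem~\ref{thm:main}.

\subsection{Related Work}

For $N=1$ the method is the viscosity form of Halpern's iteration \cite{Halpern}, which Sabach and Shtern \cite{SS} applied to bilevel optimization. For Halpern's iteration with an averaged map, the conditions $\alpha_k\to0$ and $\sum\alpha_k=\infty$ are known to suffice, without an error bound \cite{CC,Suzuki}. Recent work on two levels includes \cite{BCH,Fast}. Our interest is in $N\ge2$.

The two-parameter iteration
\begin{equation}\label{eq:tri}
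x^{k+1}=\alpha_kSx^k+(1-\alpha_k)\big(\beta_kTx^k+(1-\beta_k)Wx^k\big)
\end{equation}
goes back to Maing\'e and Moudafi \cite{MM}; see \cite{CMMY} for a related scheme. In \cite[Section 2.4]{SKM}, its convergence to the trilevel solution is obtained for proximal-gradient maps on $\RR^d$ with $W$ boundedly linearly regular. The hypotheses there include $\beta_k/\alpha_k\to\infty$, $\beta_k^2/\alpha_k\to0$, two conditions on the increments of the weights, and boundedness of the iterates. Corollary~\ref{cor:tri} replaces the first two by exact conditions and removes the other three.

For arbitrary depth, Cabot \cite{Cabot} gave sufficient conditions for a proximal-point method with several vanishing coefficients. A necessary condition on the accumulated weights of a scalarized descent method appears in \cite{Lex}. The idea of absorbing the push of a higher level by the growth of a lower one is due to this line of work and to Attouch, Czarnecki and Peypouquet \cite{AC,ACP}. There the absorption is done at each instant by a Fenchel--Young inequality, which gives nothing when the lower weight is zero. We do it between neighbouring blocks. Measuring time by accumulated weight is customary in stochastic approximation \cite{KC}. We know of no earlier necessary and sufficient condition for three or more levels.

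\subsection{Examples}\label{sec:ex}

The following claims concern problems with quadratic growth and are verified in Section~4.
\begin{enumerate}
\item \emph{A rarely evaluated level.} In \eqref{eq:tri}, let $\alpha_k=1/(k+1)$. Let $\beta_k=\frac23k^{-1/3}$ when $k$ is a positive square, and $\beta_k=0$ otherwise. The method always converges, although $\beta_k/\alpha_k=0$ at almost every step. If instead $\beta_k=k^{-1/6}$ on the positive cubes and $\beta_k=0$ elsewhere, it can fail. In both cases $\sum_{j\le k}\beta_j\sim2k^{1/6}$.
\item \emph{Levels that take turns.} Let $N=3$, $w_{1,k}=\frac14$ and $\alpha_k=\frac14(k+1)^{-1}$. Divide time into phases, where the phase starting at $k$ has length $\lceil(k+1)^b\rceil$ and $0<b<1$. Let $(w_{2,k},w_{3,k})$ equal $(\frac14(k+1)^{-4/7},0)$ in odd phases and $(0,\frac14(k+1)^{-6/7})$ in even phases. The method converges on every problem exactly when $b<5/7$.
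\end{enumerate}

\subsection{Preliminaries}

For a sequence $(a_k)$ and a set $J$ of indices, put $a(J)=\sum_{k\in J}a_k$. Thus $w_i(J)$, $u_i(J)$ and $\alpha(J)$ are accumulated weights. A map is $\kappa$-averaged if it equals $(1-\kappa)I+\kappa R$ with $R$ non-expansive and $0<\kappa<1$. We use the following standard facts \cite{BC,Beck}.
\begin{itemize}
\item If $T$ is non-expansive and $A=I-T$, then $\langle Ax-Ay,x-y\rangle\ge\frac12\|Ax-Ay\|^2$. Hence, if $T$ is $\kappa$-averaged and $Tz=z$,
\begin{equation}\label{eq:avg}
\|x-Tx\|^2\le2\kappa\langle x-Tx,x-z\rangle .
\end{equation}
\item If $X$ is non-empty, closed and convex and $T$ is non-expansive, then $\VI(T,X)$ is closed and convex. It is a singleton when $T$ is a contraction.
\item Let $f$ be convex with $L$-Lipschitz gradient, let $g$ be proper, convex and lower semi-continuous, and let $0<\tau\le1/L$. The map $x\mapsto p=\prox_{\tau g}(x-\tau\nabla f(x))$ is averaged, and for $\phi=f+g$,
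\begin{equation}\label{eq:pg}
\|p-z\|^2\le\|x-z\|^2-2\tau\big(\phi(p)-\phi(z)\big)-(1-\tau L)\|p-x\|^2 .
\end{equation}
If $f$ is $\mu$-strongly convex, then $I-\tau\nabla f$ is $(1-\tau\mu)$-Lipschitz.
\end{itemize}

\section{Convergence Analysis for Multilevel Problems}

\subsection{Assumptions and the Algorithms}

\begin{assume}[Operator problems]\label{as:op}
In \eqref{prob:vi}, all maps act on $\HH$. The map $T_1$ is $\kappa$-averaged, $T_2,\dots,T_N$ are non-expansive, $S$ is an $r$-contraction, and $X_N\ne\emptyset$.
\end{assume}

For these problems the algorithm is
\begin{equation}\label{alg:A}\tag{A}
x^{k+1}=x^k+\sum_{i=1}^{N+1}w_{i,k}\,(T_ix^k-x^k).
\end{equation}
When the weights sum to one, this is the multilevel algorithm of \cite{SKM}.

Let $T_i$ be the proximal-gradient map of $\phi_i$ with a fixed step $t$. Then \eqref{prob:vi} coincides with \eqref{prob:opt} if $g_i=0$ for $i\ge2$, but not in general. For instance, take $X_1=\RR\times\{0\}$, $f_2(s,y)=y$ and $g_2(s,y)=|s-y|$. The second level of \eqref{prob:opt} selects $(0,0)$, while that of \eqref{prob:vi} selects $(-t,0)$. For composite problems we therefore put the weights inside the proximal steps.

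\begin{assume}[Composite problems]\label{as:comp}
In \eqref{prob:opt}, the functions $f_1,\dots,f_N$ and $f_{N+1}:=\omega$ are convex with $L$-Lipschitz gradients, and $\omega$ is $\mu$-strongly convex. The $g_i$ are proper, convex and lower semi-continuous, they are finite-valued for $i\ge2$, and $g_{N+1}:=0$. Finally, $X_N\ne\emptyset$.
\end{assume}

For these problems we fix $0<t\le1/(2L)$ and use
\begin{equation}\label{alg:B}\tag{B}
x^{k+1}=\frac1{N+1}\sum_{i=1}^{N+1}\prox_{tw_{i,k}g_i}\big(x^k-tw_{i,k}\nabla f_i(x^k)\big),
\end{equation}
where a term with $w_{i,k}=0$ is read as $x^k$.

In both cases the solution $x^*$ is unique, and we put $X_{N+1}=\{x^*\}$. The map $x^k\mapsto x^{k+1}$ is $(1-\gamma\alpha_k)$-Lipschitz, with $\gamma=1-r$ for \eqref{alg:A} and $\gamma=t\mu/(N+1)$ for \eqref{alg:B}. Write $d_i(x)$ for the distance from $x$ to $X_i$, so that $0=d_0\le d_1\le\dots\le d_{N+1}$. The \emph{gap} of level $i$ is
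\[
G_i(x)=\langle x-T_ix,x-x^*\rangle\qquad\text{or}\qquad G_i(x)=\phi_i(x)-\phi_i(x^*)
\]
for operator and composite problems, respectively. It is non-negative on $X_{i-1}$.

\begin{defin}[Error bounds]
A \emph{modulus} is a non-decreasing function $h:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$. Put $\psi(s)=s^2h(s)$. A problem \emph{has moduli} $h_1,\dots,h_N$ if there are $c_0,\rho\in(0,1]$ such that, for $1\le i\le N$,
\begin{equation}\label{eq:eb}
G_i(x)\ge\psi_i\big(c_0d_i(x)\big)\qquad\text{whenever } x\in X_{i-1},\ \|x-x^*\|\le\rho .
\end{equation}
\end{defin}

Quadratic growth is the case $h\equiv1$. A H\"olderian bound of order $p\ge2$ is the case $h(s)=\min\{1,s\}^{p-2}$. After decreasing $c_0$, strong monotonicity or strong convexity gives \eqref{eq:eb} also for $i=N+1$, with $h_{N+1}\equiv1$. Every modulus satisfies
\begin{equation}\label{eq:psi}
\psi(s)\le s^2,\qquad\psi(as)\le a\psi(s)\ \ (0\le a\le1),\qquad\psi\Big(\frac{s+s'}2\Big)\le\psi(s)+\psi(s').
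\end{equation}
In finite dimension these classes cover all problems.

\begin{lem}\label{lem:moduli}
Every operator or composite problem in $\RR^d$ has some moduli. If its data are semialgebraic, it has H\"olderian bounds of some integer order $p\ge2$.
\end{lem}
\begin{proof}
We first check that $G_i>0$ on $X_{i-1}\setminus X_i$. This is clear for composite problems. For operator problems, put $A=I-T_i$. For $x\in X_{i-1}$,
\[
G_i(x)\ge\tfrac12\|Ax-Ax^*\|^2+\langle Ax^*,x-x^*\rangle,
\]
and both terms are non-negative. If both vanish, then $\langle Ax,y-x\rangle=\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in X_{i-1}$, so $x\in X_i$.

By compactness and lower semi-continuity,
\[
h_i(s)=\min\big\{1,\ \inf\{G_i(x):x\in X_{i-1},\ \|x-x^*\|\le1,\ d_i(x)\ge s\}\big\}
\]
is a modulus. We have $G_i\ge h_i(d_i)\ge\psi_i(d_i)$ on the part of $X_{i-1}$ within distance $1$ of $x^*$. For semialgebraic data, $h_i$ is semialgebraic and positive on $(0,1]$. It is therefore bounded below there by some $cs^p$ \cite[Chapter 2]{BCR}.
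\end{proof}

\begin{defin}[Windows, blocks and load]
Suppose that $\sum\alpha_k=\infty$. Let $k_0=0$, and let $k_{n+1}$ be the least integer for which the \emph{window} $I_n=[k_n,k_{n+1})$ has $\alpha(I_n)\ge1$. Then $\alpha(I_n)<2$.

For $1\le i\le N$, cut $I_n$ from left to right into \emph{blocks of level $i$}. The current block $J$ is closed as soon as
\begin{equation}\label{eq:close}
w_i(J)\,h_i\big(u_i(J)\big)\ge1,
\end{equation}
or when the window ends. The \emph{load} is
\[
\Lambda_n=\sum_{i=1}^N\Lambda_{i,n},\qquad\Lambda_{i,n}=\sum_Ju_i(J)^2,
\]
where $J$ runs over the blocks of level $i$ in $I_n$.
\end{defin}

A block satisfying \eqref{eq:close} is called \emph{complete}. Only the last block of a window can be incomplete. If $J^-$ denotes a block $J$ without its last index, then
\begin{equation}\label{eq:open}
w_i(J^-)\,h_i\big(u_i(J^-)\big)<1 .
\end{equation}

\subsection{Properties of a single step}

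In the rest of this section, the problem has moduli $h_1,\dots,h_N$. Constants may depend on $N$, $c_0$ and $\rho$. For operator problems they may also depend on $\kappa$, $r$ and a bound for the $\|x^*-T_jx^*\|$. For composite problems they may also depend on $t$, $\mu$, and a radius and constant of Lipschitz continuity of $\phi_2,\dots,\phi_{N+1}$ around $x^*$. They do not depend on the weights, the moduli or the dimension.

\begin{lem}\label{lem:step}
There are constants $\delta,c\in(0,1]$ and $C_0$ with the following property. Put
\[
e_k=\|x^k-x^*\|^2,\qquad\pi_k=u_{1,k}^2+\sum_{i=1}^Nu_{i,k}\,d_i(x^k).
\]
If $e_k\le\delta^2$, then
\begin{align}
d_i(x^{k+1})^2&\le d_i(x^k)^2+C_0\pi_k\qquad(1\le i\le N),\label{eq:fejer}\\
e_{k+1}&\le e_k-c\alpha_ke_k-\sum_{i=1}^Nw_{i,k}\,\psi_i\big(c\,d_i(x^k)\big)+C_0\pi_k .\label{eq:energy}
\end{align}
\end{lem}
\begin{proof}
Drop the index $k$ and write $x^+$ for $x^{k+1}$. Let $B$ be the closed ball of radius $\delta\le\rho$ around $x^*$. In the composite case, take $\delta$ so small that $\phi_2,\dots,\phi_{N+1}$ are Lipschitz on the ball of radius $2\delta$. For $j\ge2$ and $y,z\in B$, define
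\[
E_j(y,z)=\langle y-T_jy,y-z\rangle\qquad\text{or}\qquad E_j(y,z)=\phi_j(y)-\phi_j(z).
\]
Choose $M$ so that each $E_j(\cdot,z)$ is $M$-Lipschitz on $B$. Let $M$ also bound $\|y-T_jy\|$, respectively the subgradients of $\phi_j$, on $B$. We have $E_j(z,z)=0$ and $E_j(\cdot,x^*)=G_j$. Also $E_j(y,z)\ge0$ when $y\in X_{j-1}$ and $z\in X_j$.

We claim that there are constants $b,c_1,C>0$ such that, for $z\in X_1\cap B$,
\begin{equation}\label{eq:basic}
\|x^+-z\|^2\le\|x-z\|^2-D(z)-b\sum_{j\ge2}w_jE_j(x,z)+Cu_1^2,
\end{equation}
where $D(z)\ge0$ and $D(x^*)\ge w_1\psi_1(c_1d_1(x))$.

For \eqref{alg:A}, write $x-x^+=w_1(x-T_1x)+v$, where $\|v\|\le Mu_1$. By \eqref{eq:avg},
\[
\|x-x^+\|^2\le\frac{w_1^2\|x-T_1x\|^2}{\sqrt\kappa}+\frac{\|v\|^2}{1-\sqrt\kappa}
\le2\sqrt\kappa\,w_1\langle x-T_1x,x-z\rangle+Cu_1^2 .
\]
Expanding $\|x^+-z\|^2$ gives \eqref{eq:basic} with $b=2$ and $D(z)=2(1-\sqrt\kappa)w_1\langle x-T_1x,x-z\rangle$. The bound on $D(x^*)$ follows from \eqref{eq:eb} and \eqref{eq:psi}.

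For \eqref{alg:B}, let $p_j$ be the $j$-th term of the sum. For $j\ge2$ we have $\phi_j(p_j)\ge\phi_j(x)-M\|p_j-x\|$, so \eqref{eq:pg} gives
\[
\|p_j-z\|^2\le\|x-z\|^2-2tw_jE_j(x,z)+2t^2M^2w_j^2 .
\]
For $j=1$ and $w_1>0$ it gives $\|p_1-z\|^2\le\|x-z\|^2-D_1$, where
\[
D_1=2tw_1G_1(p_1)+\tfrac12\|p_1-x\|^2\ge0 .
\]
In particular $p_1\in B$. Since $d_1(x)\le d_1(p_1)+\|p_1-x\|$, \eqref{eq:eb} and \eqref{eq:psi} yield
\[
D_1\ge\min\{2t,\tfrac12\}\,w_1\psi_1\big(c_0d_1(x)/2\big).
\]
If $w_1=0$, take $D_1=0$. Convexity of the squared norm now gives \eqref{eq:basic} with $b=2t/(N+1)$ and $D=D_1/(N+1)$. This proves the claim.

Let $y_j$ be the projection of $x$ onto $X_j$. It lies in $B$ because $x^*\in X_j$. To prove \eqref{eq:fejer}, take $z=y_i$. For $2\le j\le i$,
\[
E_j(x,z)\ge E_j(y_{j-1},z)-Md_{j-1}(x)\ge-Md_{j-1}(x).
\]
For $j>i$ we have $E_j(x,z)\ge-Md_i(x)\ge-Md_{j-1}(x)$. As $w_j\le u_{j-1}$, \eqref{eq:fejer} follows.

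To prove \eqref{eq:energy}, take $z=x^*$. We have $d_j(x)\le d_j(y_{j-1})+d_{j-1}(x)$ and $d_{j-1}(x)\le1$. Hence, for $2\le j\le N+1$,
\[
G_j(x)\ge\psi_j\big(c_0d_j(y_{j-1})\big)-Md_{j-1}(x)\ge\psi_j\big(c_0d_j(x)/2\big)-(M+1)d_{j-1}(x).
\]
Insert this in \eqref{eq:basic}, recall that $h_{N+1}\equiv1$, and absorb the constant factors using \eqref{eq:psi}.
\end{proof}

\subsection{Convergence analysis under a small load}

The harmful term $u_{i,k}d_i(x^k)$ and the helpful term $w_{i,k}\psi_i(cd_i(x^k))$ in \eqref{eq:energy} may occur at different steps. Inequality \eqref{eq:fejer} lets us compare them across neighbouring blocks. The blocks of different levels need not be nested, and the argument treats all levels at once.

\begin{lem}\label{lem:window}
There are constants $\theta\in(0,1)$ and $C_1$ such that, if $e_{k_n}\le\delta^2/4$ and $C_1\Lambda_n\le\delta^2/2$, then
\[
\max_{k_n\le k\le k_{n+1}}e_k\le2e_{k_n}+C_1\Lambda_n,\qquad e_{k_{n+1}}\le\theta e_{k_n}+C_1\Lambda_n .
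\]
\end{lem}
\begin{proof}
Write $a=k_n$ and $\Lambda=\Lambda_n$. Let $a<m\le k_{n+1}$, and suppose that $e_k\le\delta^2$ for $a\le k<m$. Put
\[
\Pi=\sum_{a\le k<m}\pi_k,\qquad\Delta=\sum_{a\le k<m}\sum_{i=1}^Nw_{i,k}\psi_i\big(cd_i(x^k)\big).
\]
Summing \eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
e_m+c\sum_{a\le k<m}\alpha_ke_k+\Delta\le e_a+C_0\Pi .
\end{equation}

Fix $i$, and let $J_1,\dots,J_s$ be the blocks of level $i$ that meet $[a,m)$. Let $U_\nu=u_i(J_\nu)$. Let $\Pi_\nu$ and $\Delta_\nu$ be the contributions of $J_\nu\cap[a,m)$ to $\Pi$ and $\Delta$, and let $M_\nu$ be the maximum of $d_i(x^k)$ on that set.

For $\nu<s$, the block $J_\nu$ is complete and contained in $[a,m)$. Let $\underline d$ be the minimum of $d_i(x^k)$ on it. Either $c\underline d\le U_\nu$, or else \eqref{eq:close} gives
\[
\Delta_\nu\ge w_i(J_\nu)\,(c\underline d)^2h_i(c\underline d)\ge(c\underline d)^2 .
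\]
In both cases $(c\underline d)^2\le U_\nu^2+\Delta_\nu$. Apply \eqref{eq:fejer} from the index where the minimum is attained, and for the first block from the index $a$. This gives
\[
M_{\nu+1}^2\le c^{-2}(U_\nu^2+\Delta_\nu)+C_0(\Pi_\nu+\Pi_{\nu+1}),\qquad M_1^2\le e_a+C_0\Pi_1 .
\]
By \eqref{eq:sum}, $\Delta\le e_a+C_0\Pi$. Therefore $\sum_\nu M_\nu^2\le C(e_a+\Lambda+\Pi)$. By the Cauchy--Schwarz inequality,
\[
\sum_{a\le k<m}u_{i,k}d_i(x^k)\le\sum_\nu U_\nu M_\nu\le\sqrt{C\Lambda(e_a+\Lambda+\Pi)} .
\]
Sum over $i$ and use $\sum_{k\in I_n}u_{1,k}^2\le\Lambda$. We get $\Pi\le\Lambda+N\sqrt{C\Lambda(e_a+\Lambda+\Pi)}$, and hence $\Pi\le C'(\Lambda+\sqrt{\Lambda e_a})$.

Choose $\varepsilon>0$ with $\theta:=(1+c)^{-1}+\varepsilon<1$. Young's inequality gives a constant $C_1$ such that
\begin{equation}\label{eq:work}
C_0\Pi\le\varepsilon e_a+C_1\Lambda .
\end{equation}
By \eqref{eq:sum}, $e_m\le2e_a+C_1\Lambda\le\delta^2$. Induction on $m$ shows that these estimates hold up to $m=k_{n+1}$. This proves the first assertion.

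Now let $m=k_{n+1}$. By \eqref{eq:energy}, $e_k\ge e_m-C_0\Pi$ for every $k\in I_n$. Since $e_k\ge0$ and $\alpha(I_n)\ge1$, we have $\sum_{k\in I_n}\alpha_ke_k\ge e_m-C_0\Pi$. Then \eqref{eq:sum} gives $e_m\le e_a/(1+c)+C_0\Pi$, and \eqref{eq:work} proves the second assertion.
\end{proof}

\begin{thm}\label{thm:upper}
Consider \eqref{alg:A} under Assumption~\ref{as:op}, or \eqref{alg:B} under Assumption~\ref{as:comp}, on a problem with moduli $h_1,\dots,h_N$. There are constants $\lambda,C>0$ and $\vartheta\in(0,1)$ with the following property. If $\sum\alpha_k=\infty$ and $\Lambda_l\le\lambda$ for all $l\ge m$, then for every starting point and all $n\ge m$,
\[
\max_{k_n\le k\le k_{n+1}}\|x^k-x^*\|^2\le2\vartheta^{\,n-m}\|x^{k_m}-x^*\|^2+C\sum_{l=m}^n\vartheta^{\,n-l}\Lambda_l .
\]
In particular, $\sum\alpha_k=\infty$ and $\Lambda_n\to0$ imply $\|x^k-x^*\|\to0$.
\end{thm}
\begin{proof}
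Take $\lambda=(1-\theta)\delta^2/(4C_1)$. Let $(\bar x^k)_{k\ge k_m}$ follow the same recursion from $\bar x^{k_m}=x^*$. By induction, Lemma~\ref{lem:window} applies to this sequence on every window from $I_m$ on, and
\[
\|\bar x^{k_n}-x^*\|^2\le C_1\sum_{l=m}^{n-1}\theta^{\,n-1-l}\Lambda_l\le\delta^2/4 .
\]
The first assertion of that lemma bounds $\|\bar x^k-x^*\|^2$ inside the window. Each step is $(1-\gamma\alpha_k)$-Lipschitz, so $\|x^k-\bar x^k\|\le e^{-\gamma(n-m)}\|x^{k_m}-x^*\|$ for $k\ge k_n$. The result follows with $\vartheta=\max\{\theta,e^{-2\gamma}\}$.
\end{proof}

\section{Lower Bounds and the Exact Criterion}

\subsection{Technical lemmas}

We construct a convex valley whose walls become less steep along its floor. When the higher levels push the iterate up a wall, it slides back to a slightly different point of the floor. These displacements have a fixed sign, and their sum is at least a multiple of the load.

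Fix a modulus $h$ and a scale $\eta\in(0,1]$. Let $F_0$ and $F_1$ be the even convex $C^{1,1}$ functions on $\RR$ that vanish at $0$ and satisfy
\[
F_0''(y)=h(|y|)\mathbf 1_{|y|\le\eta},\qquad F_1''(y)=h(|y|)\mathbf 1_{|y|>\eta}
\]
almost everywhere. Define $\sigma$ by $\sigma(0)=1$, with $\sigma'$ continuous, equal to $1$ on $[0,1]$, zero outside $[-1,2]$, and affine on $[-1,0]$ and on $[1,2]$. Then $\frac12\le\sigma\le\frac52$. Put
\begin{equation}\label{eq:valley}
f(s,y)=\sigma(s/\eta)\,F_0\Big(\frac{y}{\sigma(s/\eta)}\Big)+F_1(y)+\tfrac12\min\{s,0\}^2 .
\end{equation}
Let
\[
Q(z)=zF_0'(z)-F_0(z)=\int_0^{\min\{|z|,\eta\}}v\,h(v)\,dv\in[0,\eta^2/2].
\]
With $z=y/\sigma(s/\eta)$, we have
\begin{equation}\label{eq:grad}
\partial_sf=-\frac{\sigma'(s/\eta)\,Q(z)}\eta+\min\{s,0\},\qquad\partial_yf=F_0'(z)+F_1'(y).
\end{equation}

\begin{lem}\label{lem:valley}
The function $f$ is convex and has a $6$-Lipschitz gradient. It vanishes on the ray $Z=[0,\infty)\times\{0\}$, and $f(x)\ge\psi(\operatorname{dist}(x,Z)/20)$ on $\RR^2$.
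\end{lem}
\begin{proof}
Writing $F_0$ as the maximum of its tangents gives
\begin{equation}\label{eq:max}
aF_0(y/a)=\max_\zeta\,[F_0'(\zeta)y-Q(\zeta)a]\qquad(a>0).
\end{equation}
For each $\zeta$, the function $s\mapsto-Q(\zeta)\sigma(s/\eta)+\frac12\min\{s,0\}^2$ is $C^{1,1}$. Its second derivative is non-negative almost everywhere, because $Q\le\eta^2/2$, $\sigma''\le1$, and $\sigma''\le0$ on $(0,\infty)$. Hence $f$ is convex.

In \eqref{eq:grad} we may replace $z$ by its projection onto $[-\eta,\eta]$. This projection is $2$-Lipschitz in each of $s$ and $y$. The functions $F_0'$, $F_1'$ and $\sigma'$ are $1$-Lipschitz, and $Q$ is $\eta$-Lipschitz. So $\partial_sf$ has Lipschitz constants $\frac72$ in $s$ and $2$ in $y$, while $\partial_yf$ has constants $2$ and $3$. Thus $\nabla f$ is $6$-Lipschitz.

The function $F=F_0+F_1$ satisfies $F(v)\ge v^2h(v/2)/8=\psi(v/2)/2$ for $v\ge0$. The expression \eqref{eq:max} is non-increasing in $a$. With $s_-=\max\{-s,0\}$, we obtain
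\[
f(s,y)\ge F(2y/5)+\tfrac12s_-^2\ge\tfrac12\psi(|y|/5)+\tfrac12\psi(s_-/5)\ge\psi\big((|y|+s_-)/20\big)
\]
by \eqref{eq:psi}.
\end{proof}

For $1\le i\le N$, the \emph{test problem} $P(i,\eta)$ in $\RR^2$ has all $g_j=0$ and
\[
f_j=0\ \ (j<i),\qquad f_i=f,\qquad f_j(s,y)=-y\ \ (i<j\le N),\qquad\omega(s,y)=\tfrac12s^2+\tfrac12(y-1)^2,
\]
where $f$ is built from $h=h_i$. Then $X_j=\RR^2$ for $j<i$, $X_j=Z$ for $i\le j\le N$, and $x^*=0$.

Let $\tau=1/(12(N+1))$. We also regard $P(i,\eta)$ as an operator problem, with $T_j=I-\tau\nabla f_j$. By convexity, its operator gaps are at least $\tau$ times its composite gaps. In both forms it therefore has moduli $h_1,\dots,h_N$, and the constants of Section~2 can be chosen to depend only on $N$.

On this problem, \eqref{alg:A} coincides with \eqref{alg:B} for $t=1/12$. Write $x^k=(s_k,y_k)$, $w_k=w_{i,k}$ and $u_k=u_{i,k}$. The recursion is
\begin{equation}\label{eq:test}
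\begin{aligned}
s_{k+1}&=(1-\tau\alpha_k)s_k-\tau w_k\,\partial_sf(s_k,y_k),\\
y_{k+1}&=R_k(y_k)+\tau u_k,\qquad R_k(y):=(1-\tau\alpha_k)y-\tau w_k\,\partial_yf(s_k,y).
\end{aligned}
\end{equation}
If $s_k\ge0$, then $s_{k+1}\ge(1-\tau\alpha_k)s_k\ge0$. In that case $\sigma(s_k/\eta)\ge1$, so $R_k$ is non-decreasing and
\begin{equation}\label{eq:R}
0\le y-\tau y\big(\alpha_k+w_kh(y)\big)\le R_k(y)\le y\qquad(y\ge0).
\end{equation}
In the next two lemmas, $\sum\alpha_k=\infty$ and $x^0=0$. Then $s_k\ge0$ and $y_{k+1}\ge\tau u_k$ for all $k$.

\begin{lem}\label{lem:block}
Every block $J$ of level $i$ satisfies $\sum_{k\in J}u_ky_{k+1}\ge\tau\,u(J)^2/20$.
\end{lem}
\begin{proof}
Let $U=u(J)$. If the last index of $J$ has $u_k\ge U/2$, its term alone is at least $\tau U^2/4$.

Otherwise, put $\ell=\tau U/10$. Then $\ell\le u(J^-)$, so \eqref{eq:open} gives $w(J)h(\ell)\le2$. Let $\tilde y_k=\min\{y_k,\ell\}$ and $J'=\{k\in J:y_{k+1}\le\ell\}$. For $k\in J\setminus J'$ we have $\tilde y_{k+1}\ge\tilde y_k$. For $k\in J'$, \eqref{eq:R} gives
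\[
\tilde y_{k+1}\ge R_k(\tilde y_k)+\tau u_k\ge\tilde y_k+\tau u_k-\tau\ell\big(\alpha_k+w_kh(\ell)\big).
\]
Summing over $J$, we find $\tau u(J')\le\ell+4\tau\ell\le5\ell=\tau U/2$. Hence $u(J\setminus J')\ge U/2$, and the sum in the lemma is at least $\ell U/2$.
\end{proof}

\begin{lem}\label{lem:drift}
Let $m_n=\max_{k_n\le k\le k_{n+1}}\|x^k\|$ and $K=360/\tau^2$. If $m_n\le\eta$, then $\Lambda_{i,n}\le K\eta\,m_n$.
\end{lem}
\begin{proof}
All sums are over $I_n$. On this window $0\le s_k,y_k\le\eta$. Hence $\sigma'(s_k/\eta)=1$, $F_1'(y_k)=0$, and $z_k=y_k/\sigma(s_k/\eta)$ lies in $[y_k/2,y_k]$. The first line of \eqref{eq:test} gives
\[
\frac\tau\eta\sum w_kQ(z_k)=s_{k_{n+1}}-s_{k_n}+\tau\sum\alpha_ks_k\le2m_n .
\]
Since $h$ is non-decreasing, $F_0'$ is convex on $[0,\eta]$. Therefore $F_0(z)\le zF_0'(z)/2$ there, that is, $zF_0'(z)\le2Q(z)$. It follows that $y_k\,\partial_yf(s_k,y_k)\le4Q(z_k)$.

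The second line of \eqref{eq:test} and \eqref{eq:R} give
\begin{align*}
\tau u_ky_{k+1}\le y_{k+1}^2-R_k(y_k)^2&\le y_{k+1}^2-y_k^2+2y_k\big(y_k-R_k(y_k)\big)\\
&\le y_{k+1}^2-y_k^2+2\tau\alpha_ky_k^2+8\tau w_kQ(z_k).
\end{align*}
Thus $\tau\sum u_ky_{k+1}\le m_n^2+4\tau m_n^2+16\eta m_n\le18\eta m_n$. By Lemma~\ref{lem:block}, the left side is at least $\tau^2\Lambda_{i,n}/20$.
\end{proof}

\subsection{The Main Result}

\begin{thm}\label{thm:main}
Fix $N\ge1$, moduli $h_1,\dots,h_N$, and non-negative weights with $\sum_iw_{i,k}\le1$. The following are equivalent.
\begin{enumerate}
\item[(a)] In every real Hilbert space, \eqref{alg:A} converges in norm to $x^*$ from every starting point, for every problem that satisfies Assumption~\ref{as:op} and has these moduli.
\item[(b)] The same holds for \eqref{alg:B}, with any $0<t\le1/(2L)$, under Assumption~\ref{as:comp}.
\item[(c)] For each of the planar problems $P(1,1),\dots,P(N,1)$, the recursion \eqref{eq:test} converges to $0$ from the starting points $(0,0)$ and $(1,0)$.
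\item[(d)] $\sum_k\alpha_k=\infty$ and $\Lambda_n\to0$.
\end{enumerate}
Moreover, suppose that $\sum\alpha_k=\infty$. For each $n$ there is a test problem $P(i,\eta)$, depending on $n$, on which the iteration started at $x^*$ satisfies
\begin{equation}\label{eq:lower}
\max_{k_n\le k\le k_{n+1}}\|x^k-x^*\|^2\ge\min\Big\{1,\frac{\Lambda_n}{NK}\Big\},
\end{equation}
where $K$ depends only on $N$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:upper}, (d) implies (a) and (b). Each of these implies (c).

Assume (c). From $(1,0)$ we have $s_k\ge\prod_{j<k}(1-\tau\alpha_j)$, so $s_k\to0$ forces $\sum\alpha_k=\infty$. From $(0,0)$ on $P(i,1)$ we have $m_n\to0$, so Lemma~\ref{lem:drift} gives $\Lambda_{i,n}\to0$. This holds for every $i$, which proves (d).

For \eqref{eq:lower}, choose $i$ with $\Lambda_{i,n}\ge\Lambda_n/N$, and let $\eta^2=\min\{1,\Lambda_{i,n}/K\}$. This is positive because $u_i(I_n)\ge1$. If $m_n<\eta$, Lemma~\ref{lem:drift} would give $\Lambda_{i,n}<K\eta^2\le\Lambda_{i,n}$. Hence $m_n\ge\eta$.
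\end{proof}

The test problems share their constants. So Theorem~\ref{thm:upper} and \eqref{eq:lower} match up to a constant factor whenever $\Lambda_n\to0$ and $\sum_{l\le n}\vartheta^{\,n-l}\Lambda_l=O(\Lambda_n)$. For such weights, $\Lambda_n$ is the exact order of the worst-case squared error on the $n$-th window, over problems with fixed constants and bounded initial error.

\section{Consequences and an Extension to Noisy Evaluations}

\subsection{Trilevel problems}

Call a sequence $(J_m)$ of finite intervals of integers \emph{receding} if $\min J_m\to\infty$. We first show that the condition at level $N$ does not depend on $h_N$. By Lemma~\ref{lem:moduli}, no error bound is then needed at that level in finite dimension.

\begin{lem}\label{lem:last}
Let $\sum\alpha_k=\infty$. For any modulus $h_N$, we have $\Lambda_{N,n}\to0$ if and only if $\alpha(J_m)\to0$ for every receding sequence on which $w_N(J_m)$ is bounded.
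\end{lem}
\begin{proof}
Since $u_N=\alpha$ and $\alpha(I_n)<2$, we have $\Lambda_{N,n}\to0$ exactly when $\alpha(J)\to0$ along the blocks of level $N$.

Assume the interval condition. Applied to singletons, it gives $\alpha_k\to0$. A late block with $\alpha(J)\ge\varepsilon$ then has $\alpha(J^-)\ge\varepsilon/2$, and \eqref{eq:open} gives $w_N(J)\le1+1/h_N(\varepsilon/2)$. By the interval condition, there are only finitely many such blocks.

Conversely, assume that $\alpha(J)\to0$ along the blocks. Every late window then has at least two blocks, so two consecutive late blocks cannot both be incomplete. A complete block has $w_N(J)\ge1$. Hence late intervals with bounded $w_N(J_m)$ meet a bounded number of blocks, and $\alpha(J_m)\to0$.
\end{proof}

Recall that $W$ is \emph{boundedly linearly regular} if, on each bounded set, $\operatorname{dist}(x,\Fix W)$ is at most a constant multiple of $\|x-Wx\|$.

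\begin{cor}\label{cor:tri}
Let $\alpha_k,\beta_k\in[0,1]$. Consider all triples of maps on $\RR^d$, for all $d$, where $S$ is a contraction, $T$ is non-expansive, $W$ is averaged and boundedly linearly regular, and $\Omega=\VI(T,\Fix W)\ne\emptyset$. Iteration \eqref{eq:tri} converges to the point of $\VI(S,\Omega)$, for all such triples and all starting points, if and only if $\sum\alpha_k=\infty$ and every receding sequence $(J_m)$ satisfies:
\begin{enumerate}
\item[(i)] if $\beta(J_m)$ is bounded, then $\alpha(J_m)\to0$;
\item[(ii)] if $\alpha(J_m)$ is bounded, then $\sum_{k\in J_m}\beta_k^2\to0$.
\end{enumerate}
\end{cor}
\begin{proof}
By \eqref{eq:avg} and Lemma~\ref{lem:moduli}, each such triple has moduli $h_1\equiv1$ and some $h_2$. The two test problems for $h_1\equiv h_2\equiv1$ are such triples. Indeed, either $W=I$, or $W=I-\tau\nabla f$ and
\[
\|\nabla f(x)\|\operatorname{dist}(x,Z)\ge f(x)\ge\operatorname{dist}(x,Z)^2/400 .
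\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:last}, it remains to rewrite (d). Here $w_{2,k}=(1-\alpha_k)\beta_k$ and $w_{1,k}=1-u_{1,k}$, with $\beta_k\le u_{1,k}\le\alpha_k+\beta_k$.

Both (i) and the condition of Lemma~\ref{lem:last} force $\alpha_k\to0$, so they are equivalent. Given $\alpha_k\to0$, condition (ii) is equivalent to $\sum_{k\in I_n}u_{1,k}^2\to0$. This sum is at most $\Lambda_{1,n}$. If it tends to zero, late blocks of level $1$ have at most two indices, and then $\Lambda_{1,n}\le2\sum_{k\in I_n}u_{1,k}^2$.
\end{proof}

We can now verify the examples of Section~\ref{sec:ex}. In the first, an interval that starts at a large $k$ and has $\alpha(J)\ge\varepsilon$ has length at least $\varepsilon k$. Hence $\beta(J)\ge c_\varepsilon k^{1/6}$, and (i) holds. On the squares $\sum\beta_k^2<\infty$, so (ii) holds. On the cubes $\sum_{k\le j<8k}\beta_j^2\to\log2$, so (ii) fails.

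In the second, a window starting at $k$ has length of order $k$, and $\Lambda_{1,n}=O(k^{-1/7})$. Blocks of level $3$ have length $O(k^{\max\{b,6/7\}})$, so $\Lambda_{3,n}\to0$. Blocks of level $2$ have length $O(k^{\max\{b,4/7\}})$, and $u_2(I_n)=O(k^{1/7})$. Thus $\Lambda_{2,n}=O(k^{\max\{b,4/7\}-5/7})$. Conversely, the window contains on the order of $k^{1-b}$ even phases, each inside a single block of level $2$. Hence $\Lambda_{2,n}\ge ck^{1-b}k^{2(b-6/7)}=ck^{b-5/7}$.

\begin{rem}
The innermost map cannot be allowed to be merely non-expansive. On $\RR$, take $S=0$, $Tx=1-x$ and $Wx=-x$. Use the first schedule of Section~\ref{sec:ex}, keeping only the even squares. Conditions (i) and (ii) hold. But $v_k=(-1)^{k+1}x^k$ satisfies $(k+1)v_{k+1}=kv_k+k\beta_k$, so it is unbounded.
\end{rem}

\subsection{H\"olderian error bounds and semialgebraic data}

\begin{prop}\label{prop:holder}
Let $\sum\alpha_k=\infty$, $h_i(s)=\min\{1,s\}^{p-2}$ with $p\ge2$, and $q=p/(p-1)$. Put $\Sigma(J)=\sum_{k\in J}u_{i,k}^q/w_{i,k}^{q-1}$, with $0/0=0$. Then
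\[
\Lambda_{i,n}\ge\frac14\min\Big\{1,\frac{u_i(I_n)^q}{w_i(I_n)^{q-1}}\Big\},\qquad\text{and}\qquad\Lambda_{i,n}\le2\Sigma(I_n)\ \text{ if }\Sigma(I_n)\le1 .
\]
\end{prop}
\begin{proof}
Drop the index $i$. A complete block has $w(J)u(J)^{p-2}\ge1$, so $u(J)\le u(J)^{2/q}w(J)^{1/p}$. If $\Lambda_{i,n}<\frac14$, the last block has $u(J)<\frac12\le u(I_n)/2$. H\"older's inequality over the complete blocks then gives $u(I_n)/2\le\Lambda_{i,n}^{1/q}w(I_n)^{1/p}$. As $q\le2$, the lower bound follows.

For the upper bound, H\"older's inequality gives $u(J^-)^q\le\Sigma(J^-)w(J^-)^{q-1}$. Together with \eqref{eq:open} and $\Sigma(I_n)\le1$, this excludes $u(J^-)\ge1$. So $w(J^-)u(J^-)^{p-2}<1$. Since $q+(p-2)(q-1)=2$, we get $u(J^-)^2\le\Sigma(J^-)$. The last index of $J$ has $u_k^2\le u_k^q/w_k^{q-1}$. Hence $u(J)^2\le2\Sigma(J)$.
\end{proof}

When $u_{i,k}/w_{i,k}$ is constant on the window and $\Sigma(I_n)\le1$, the two bounds agree up to a factor of $8$. Thus, for given total weights on a window, oscillation cannot reduce a small load by more than a constant factor.

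\begin{cor}\label{cor:power}
Let $w_{i,k}\asymp k^{-a_i}$ with $0\le a_1<\dots<a_{N+1}\le1$. For orders $p_1,\dots,p_N\ge2$, put
\[
\varepsilon=\min_{1\le i\le N}\Big[\frac{a_{i+1}-a_i}{p_i-1}-(a_{N+1}-a_{i+1})\Big].
\]
Each algorithm converges on all its problems with H\"olderian bounds of these orders if and only if $\varepsilon>0$. If $\varepsilon>0$ and $a_{N+1}<1$, then $\|x^k-x^*\|^2=O(k^{-\varepsilon})$. This order cannot be improved uniformly over the test problems.
\end{cor}
\begin{proof}
The ratios $k_{n+1}/k_n$ are bounded, and $I_n$ has length of order $k_n^{a_{N+1}}$. So $\Sigma(I_n)$ and $u_i(I_n)^q/w_i(I_n)^{q-1}$ are both of order $k_n^{-\varepsilon_i}$, where $\varepsilon_i$ is the $i$-th bracket. Proposition~\ref{prop:holder} and Theorem~\ref{thm:main} give the equivalence. If $a_{N+1}<1$, then $k_{n+1}/k_n\to1$. The rate then follows from Theorem~\ref{thm:upper}, and its sharpness from \eqref{eq:lower}.
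\end{proof}

Under quadratic growth, this says that each gap $a_{i+1}-a_i$ must exceed the sum of all later gaps. The next statement assumes no error bound.

\begin{cor}
Each algorithm converges on all its finite-dimensional problems with semialgebraic data if and only if $\sum\alpha_k=\infty$ and, for every integer $p\ge2$, the load for $h_1=\dots=h_N=\min\{1,s\}^{p-2}$ tends to zero. The weights
\[
\alpha_k=\frac1{(N+1)(k+3)},\qquad w_{i,k}=\alpha_k\exp\big((\log(k+3))^{1/i}\big)\quad(1\le i\le N)
\]
have this property. For $N\ge2$, no weights of the form in Corollary~\ref{cor:power} have it.
\end{cor}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:moduli} and Theorem~\ref{thm:main}. Necessity follows because \eqref{eq:valley} is semialgebraic for integer $p$. For the displayed weights,
\[
\frac{u_{i,k}}{\alpha_k}\Big(\frac{u_{i,k}}{w_{i,k}}\Big)^{1/(p-1)}\to0
\]
for every $i$ and $p$. Hence $\Sigma(I_n)\to0$, and Proposition~\ref{prop:holder} applies. For power laws with $N\ge2$, the first bracket in Corollary~\ref{cor:power} is negative when $p$ is large.
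\end{proof}

\subsection{Noisy evaluations}

Stochastic versions of the method were proposed as future work in \cite{SKM}. Suppose that in \eqref{alg:A} each $T_ix^k$ is replaced by $T_ix^k+\xi_{i,k}$. We assume that the errors have mean zero given the past, and that $\sup_{i,k}\mathbb E\|\xi_{i,k}\|^2<\infty$.

\begin{cor}
The noisy iteration converges to $x^*$ in mean square, for all operator problems with moduli $h_1,\dots,h_N$, all starting points and all such errors, if and only if
\[
\sum_k\alpha_k=\infty\qquad\text{and}\qquad\Lambda_n+\sum_{k\in I_n}w_{1,k}^2\to0 .
\]
\end{cor}
\begin{proof}
Let $V_k$ be the mean squared distance between the noisy and the exact iterates. Then
\[
V_{k+1}\le(1-\gamma\alpha_k)V_k+C(w_{1,k}+u_{1,k})^2 .
\]
Under the stated conditions, the last terms sum to $o(1)$ over $I_n$. So $V_{k_{n+1}}\le e^{-\gamma}V_{k_n}+o(1)$, and $V_k\le V_{k_n}+o(1)$ on $I_n$. Hence $V_k\to0$, and Theorem~\ref{thm:main} gives sufficiency.

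Conversely, zero errors give condition (d) of Theorem~\ref{thm:main}. Next take $\HH=\RR$, $T_1=\dots=T_N=I$, $Sx=3x/4$ and $x^0=0$. Let the errors be independent random signs at level $1$ and zero elsewhere. Since $\prod_{k\in I_n}(1-\alpha_k/4)\ge\frac12$, we have $\mathbb E|x^{k_{n+1}}|^2\ge\frac14\sum_{k\in I_n}w_{1,k}^2$.
\end{proof}

\section{Conclusion}

For prescribed error-bound moduli, the weights that make multilevel averaging converge on every instance are exactly those with $\sum\alpha_k=\infty$ and $\Lambda_n\to0$. The condition requires no limit of the ratios of the weights, no control of their increments, and no prior bound on the iterates. The same quantity controls the worst-case error from above and below.

Two cases remain open. For classes with sharper than quadratic growth, such as weak sharp minima, the criterion with $h\equiv1$ is sufficient, but we do not claim that it is necessary. For an innermost map that is merely non-expansive, the criterion is necessary but not sufficient.

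\end{document}
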